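# CONSTRAINED OPTIMIZATION WITH TOLERANCE: PROOFS BY LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Summary.** Roubíček (1990) showed that the infimum and the minimizing filter of a problem with tolerance are stable under uniform perturbations of the cost and vanishing enlargements of the constraint set. For a cost bounded from below and a finite infimum, he also proved that the exterior penalty method converges. Under continuity and density assumptions this extends to discretized problems, given either a link between the two parameters or a constraint qualification. His proofs compactify the problem. We derive all six of his stability and approximation theorems, with no added hypothesis, from one elementary lemma on level sets.

*Keywords:* constrained optimization, minimizing filter, level sets, penalty functions, proximity spaces.

*AMS Classification:* 49J45, 65K10, 54E05.

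## 1. AIMS AND DEFINITIONS

This paper has two aims. The first is a short, self-contained proof of the main results of T. Roubíček [8], namely his Theorems 3.1, 3.2 and 4.1–4.4, whose numbers we keep. In [8] the data are extended to Smirnov compactifications, and the minimizing filter is identified, by arguments from [7], with the trace of the neighbourhood filter of a compact set of minimizers. Each theorem is then proved by extracting cluster points and translating back. We know of no other proof of these theorems in their full generality. Here we never leave the original sets, and we use neither an existence theorem for minimizers nor any result of [7, 8].

The second aim is to show that the estimate of the infimum and the estimate of the minimizing filter are two cases of a single inclusion between filters of level sets. Applied to the empty set, the inclusion bounds the infimum. Applied to a set of almost optimal points, it bounds the minimizing filter. It has to be verified only twice, once for perturbations and once for penalties.

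Several ingredients are known. Comparing level sets at slightly different heights is a standard device in epi-convergence; see Beer, Rockafellar and Wets [2], the quantitative theory of Attouch and Wets [1], and Royset [9; Propositions 2.2, 2.3]. Lemma 2.1 is a counterpart of this device for filters on a set without topology. The link between penalized values and values under slightly relaxed constraints is classical in duality theory [6, 10]. The bound of order $1/r$ on the constraint violation is also classical, and it appears in [8], as does the use of density to find test points. The first step in our proof of Theorem 4.4 adapts the argument for [8; Proposition 1.1]. For filters as approximate solutions see also Molodcov [4] and Chentsov [3].

Let $X$ be a set and $Y$ a proximity space (see [5]). We write $A\ll B$, or $B\gg A$, when $A$ is far from the complement of $B$. This implies $A\subset B$, and it persists if $A$ shrinks or $B$ grows. The sets $B\gg A$ form a filter when $A\neq\emptyset$. The Efremovich axiom reads

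$$A\ll B\ \Rightarrow\ A\ll E\ll B\quad\text{for some }E. \tag{1.1}$$

The closure $\operatorname{cl}A$ consists of the points near $A$. Thus $\operatorname{cl}A\subset E$ in (1.1), and

$$A\ll B\ \Rightarrow\ \operatorname{cl}A\ll B. \tag{1.2}$$

A mapping is *proximally continuous* if it sends near sets to near sets; it is then continuous. Two subsets of $\bar R=[-\infty,+\infty]$ are near iff their closures meet. We put $\operatorname{lev}_a\varphi=\{x;\ \varphi(x)\le a\}$. The letters $a,b$ always denote real numbers.

**Definition 1.1.** *A problem $(Q)$ on $X$ consists of a cost $\varphi:X\to\bar R$ and a filter $\mathscr F(Q)$ on $X$, the feasible filter. Its infimum and its level filters are*

$$\inf(Q)=\sup_{A\in\mathscr F(Q)}\inf\varphi(A),$$

$$\Lambda_a(Q)=\{S\subset X;\ S\supset A\cap\operatorname{lev}_a\varphi\ \text{ for some }A\in\mathscr F(Q)\}.$$

*Its minimizing filter is $\mathscr M(Q)=\bigcup_{a>\inf(Q)}\Lambda_a(Q)$ if $\inf(Q)<+\infty$, and $\mathscr M(Q)=\mathscr F(Q)$ otherwise.*

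This is [8; Definition 1.1], with the neighbourhoods of $[-\infty,\inf(Q)]$ in $\bar R$ written out. Note that $\mathscr F(Q)\subset\mathscr M(Q)$. A level filter may contain the empty set, and directly from the definition

$$a<\inf(Q)\ \Rightarrow\ \emptyset\in\Lambda_a(Q)\ \Rightarrow\ a\le\inf(Q). \tag{1.3}$$

In particular $\emptyset\notin\mathscr M(Q)$.

Now fix $f:X\to\bar R$, $g:X\to Y$ and $C\subset Y$, with $g(X)$ near $C$. The problem

$$(P)\qquad\text{minimize } f(x)\text{ subject to } g(x)\in C,\text{ with tolerance,}$$

has the cost $f$, and its feasible filter is generated by the sets $g^{-1}(D)$ with $D\gg C$. Hence $\Lambda_b(P)$ is generated by the sets $g^{-1}(D)\cap\operatorname{lev}_bf$.

## 2. LIMES INFERIOR OF LEVEL FILTERS

For a net $\{\mathscr A^j\}$ of collections of subsets of $X$ put

$$\operatorname*{Lim\,inf}_j\mathscr A^j=\{S\subset X;\ S\in\mathscr A^j\text{ for all large }j\}.$$

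If the $\mathscr A^j$ are filters, so is this collection. The lower bounds of [8; Definition 2.1] are exactly the filters contained in it, so it is the limes inferior used there.

**Lemma 2.1.** *Let a problem $(Q)$ and a net of problems $(Q^j)$ on $X$ satisfy*

$$\Lambda_b(Q)\subset\operatorname*{Lim\,inf}_j\Lambda_a(Q^j)\quad\text{whenever }a<b. \tag{2.1}$$

*Then $\inf(Q)\le\liminf_j\inf(Q^j)$. If moreover*

$$\limsup_j\,\inf(Q^j)\le\inf(Q)<+\infty, \tag{2.2}$$

*then $\inf(Q^j)\to\inf(Q)$ and $\mathscr M(Q)\subset\operatorname{Lim\,inf}_j\mathscr M(Q^j)$.*

*Proof.* Let $a<b<\inf(Q)$. By (1.3), $\emptyset\in\Lambda_b(Q)$. So for large $j$ we have $\emptyset\in\Lambda_a(Q^j)$, and therefore $a\le\inf(Q^j)$. This gives the first claim and, under (2.2), the convergence of the infima.

Assume (2.2) and let $S\in\mathscr M(Q)$, say $S\in\Lambda_b(Q)$ with $b>\inf(Q)$. Choose $a$ with $\inf(Q)<a<b$. For large $j$ we have $S\in\Lambda_a(Q^j)$ and $\inf(Q^j)<a$, whence $S\in\mathscr M(Q^j)$. □

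## 3. STABILITY UNDER PERTURBATIONS OF THE DATA

Let $(P^i)$, with $i$ in a directed set, be formed like $(P)$ from data $f^i,g^i,C^i$, where $g^i(X)$ is near $C^i$. Fix a uniformity $\mathscr U_Y$ inducing the proximity of $Y$. Thus $A$ is far from $B$ iff some $V\in\mathscr U_Y$ misses $A\times B$.

We say that $g^i\to g$ *uniformly* if, for each $V\in\mathscr U_Y$ and all large $i$, the pair $(g^i(x),g(x))$ lies in $V$ for every $x$ in the domain of $g^i$. *Uniform* convergence $f^i\to f$ is defined likewise, with $V$ ranging over the neighbourhoods of the diagonal in $\bar R\times\bar R$. For *semiuniform* convergence, $V$ ranges only over the neighbourhoods of $\{(s,t);\ s\ge t\}$. The constraint sets are required to satisfy

$$\text{for each }D\gg C,\quad C^i\subset D\ \text{ for all large }i. \tag{3.1}$$

**Theorem 3.1.** *If (3.1) holds and $g^i\to g$ uniformly, then*

$$\mathscr F(P)\subset\operatorname*{Lim\,inf}_i\mathscr F(P^i).$$

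*If also $f^i\to f$ semiuniformly, then $\inf(P)\le\liminf_i\inf(P^i)$.*

**Theorem 3.2.** *If (3.1) holds, $C^i\supset C$, $g^i=g$, and $f^i\to f$ uniformly, then*

$$\mathscr F(P)=\operatorname*{Lim\,inf}_i\mathscr F(P^i),\qquad \inf(P)=\lim_i\,\inf(P^i),\qquad \mathscr M(P)\subset\operatorname*{Lim\,inf}_i\mathscr M(P^i).$$

The proofs of these theorems and of those in the next section are given in Sec. 5.

## 4. APPROXIMATION BY PENALIZATION AND DISCRETIZATION

Let $h:Y\to\bar R$ be a penalty function. We assume:

(4.1) $h$ is proximally continuous and vanishes on $C$;

(4.2) for each $D\gg C$ there is $\varepsilon>0$ such that $h\ge\varepsilon$ outside $D$;

(4.3) $f\ge M$ for some real $M$, and $\inf(P)<+\infty$.

Then $h\ge0$. Indeed, if $h(y)\ne0$, then $\{y\}$ is far from $C$ by (4.1), and (4.2) with $D=Y\setminus\{y\}$ gives $h(y)>0$.

For $r\ge0$, let $(P_r)$ have the cost $f_r=f+r\,h\circ g$ and the feasible filter $\{X\}$. We use the convention $0\cdot\infty=0$.

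**Theorem 4.1.** *Under (4.1)–(4.3), $\inf(P_r)$ is nondecreasing in $r$, and*

$$\inf(P)=\lim_{r\to\infty}\inf(P_r),\qquad\mathscr M(P)\subset\operatorname*{Lim\,inf}_{r\to\infty}\mathscr M(P_r).$$

**Theorem 4.2.** *Assume (4.1)–(4.3). Let the real numbers $\alpha(r)>\inf(P)$ tend to $\inf(P)$ as $r\to\infty$, and let $\mathscr L_r$ consist of all supersets of $\operatorname{lev}_{\alpha(r)}f_r$ in $X$. Then*

$$\mathscr M(P)=\operatorname*{Lim\,inf}_{r\to\infty}\mathscr L_r.$$

Next take nonempty sets $X^1\subset X^2\subset\dots\subset X$ and mappings $f^k:X^k\to\bar R$, $g^k:X^k\to Y$ such that:

(4.4) $f^k\to f$ and $g^k\to g$ uniformly;

(4.5) $X$ carries a topology in which $f$ and $g$ are continuous and $\bigcup_kX^k$ is dense.

Let $(P^k_r)$ have the cost $f^k_r=f^k+r\,h\circ g^k$ and the feasible filter generated by $X^k$. Values of the cost outside $X^k$ play no role. The sum is well defined for large $k$, because then $f^k>M-1$ (see the proof of Lemma 5.2). The filter $\mathscr M(P_r^k)$ is denoted by $\mathscr M_X(P^k_r)$ in [8].

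**Theorem 4.3.** *Under (4.1)–(4.5) there is a function $\varkappa:[0,+\infty[\,\to N$ such that*

$$\inf(P)=\lim\,\inf(P^k_r),\qquad\mathscr M(P)\subset\operatorname{Lim\,inf}\mathscr M(P^k_r), \tag{4.6}$$

*both limits being taken for $k,r\to\infty$ with $k\ge\varkappa(r)$.*

The link between $k$ and $r$ can be dropped under the following qualification:

(4.7) the topology in (4.5) is induced by a proximity on $X$ for which $f$ is proximally continuous;

(4.8) there is an open $C_0\subset Y$ with $C_0\subset C\subset\operatorname{cl}C_0$ such that every $B\gg g^{-1}(C_0)$ contains $g^{-1}(D)$ for some $D\gg C_0$.

**Theorem 4.4.** *Under (4.1)–(4.5), (4.7) and (4.8), the relations (4.6) hold for $k,r\to\infty$ without restriction.*

## 5. PROOFS BY COMPARISON OF LEVEL SETS

Throughout this section $m=\inf(P)$. We first express uniform convergence by inclusions. The mappings $f^i,g^i$ may be defined on subsets of $X$ only, as in (4.4).

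**Lemma 5.1.** *Let $E\ll D$ and $a<b$. For all large $i$:*

i) *$(g^i)^{-1}(E)\subset g^{-1}(D)$, if $g^i\to g$ uniformly;*

ii) *$\operatorname{lev}_af^i\subset\operatorname{lev}_bf$, if $f^i\to f$ semiuniformly;*

iii) *$\operatorname{lev}_af\subset\operatorname{lev}_bf^i$, if $f^i\to f$ uniformly and the $f^i$ are defined on all of $X$.*

*Proof.* Apply the definition of convergence to a suitable $V$. For i), take $V\in\mathscr U_Y$ missing $E\times(Y\setminus D)$. For ii), take the complement of $[-\infty,a]\times[b,+\infty]$. For iii), take the complement of $[b,+\infty]\times[-\infty,a]$. □

*Proof of Theorem 3.1.* Let $D\gg C$. By (1.1), choose $E',E$ with $C\ll E'\ll E\ll D$. For large $i$, (3.1) gives $C^i\subset E'\ll E$, so the set $A^i=(g^i)^{-1}(E)$ belongs to $\mathscr F(P^i)$. By Lemma 5.1, $A^i\subset g^{-1}(D)$ for large $i$. This proves the first claim.

If $f^i\to f$ semiuniformly and $a<b$, then for large $i$ also

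$$A^i\cap\operatorname{lev}_af^i\subset g^{-1}(D)\cap\operatorname{lev}_bf.$$

This is (2.1) for the net $(P^i)$, and Lemma 2.1 gives the second claim. □

*Proof of Theorem 3.2.* Since $C^i\supset C$ and $g^i=g$, we have $\mathscr F(P^i)\subset\mathscr F(P)$. Together with Theorem 3.1 this gives the first equality. If $m=+\infty$, the other two claims also follow from Theorem 3.1, because then $\mathscr M(P)=\mathscr F(P)$, while always $\mathscr F(P^i)\subset\mathscr M(P^i)$.

Otherwise let $m<a<b$. Every $A\in\mathscr F(P^i)\subset\mathscr F(P)$ meets $\operatorname{lev}_af$ by (1.3), and $\operatorname{lev}_af\subset\operatorname{lev}_bf^i$ for large $i$. Hence $\inf(P^i)\le b$ for large $i$, which proves (2.2). As (2.1) was verified in the preceding proof, Lemma 2.1 applies. □

One verification of (2.1) serves all four theorems of Sec. 4.

**Lemma 5.2.** *Under (4.1)–(4.4), the net $(P^k_r)$, $k,r\to\infty$, satisfies (2.1) with $(Q)=(P)$. Under (4.1)–(4.3), so does the net $(P_r)$, $r\to\infty$.*

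*Proof.* Let $D\gg C$ and $a<b$. Choose $E$ with $C\ll E\ll D$, and $\varepsilon>0$ with $h\ge\varepsilon$ outside $E$. By Lemma 5.1, for large $k$,

$$(g^k)^{-1}(E)\subset g^{-1}(D),\qquad\operatorname{lev}_af^k\subset\operatorname{lev}_bf,\qquad f^k>M-1.$$

The last relation holds because $\operatorname{lev}_{M-1}f^k\subset\operatorname{lev}_{M-1/2}f=\emptyset$.

Take such a $k$ and any $r>0$ with $r\varepsilon\ge a-M+1$. If $x\in X^k$ and $f^k_r(x)\le a$, then $f^k(x)\le a$ and

$$r\,h(g^k(x))\le a-f^k(x)<a-M+1\le r\varepsilon,$$

so $g^k(x)\in E$. Therefore $\operatorname{lev}_af^k_r\subset g^{-1}(D)\cap\operatorname{lev}_bf$, which is (2.1). The second claim is the case $X^k=X$, $f^k=f$, $g^k=g$. □

*Proof of Theorem 4.1.* Monotonicity follows from $h\ge0$. Let $r\ge0$ and $m<a<b$, and choose $\eta>0$ with $r\eta\le b-a$. The set $D=\{y;\ h(y)<\eta\}$ satisfies $D\gg C$ by (4.1), since $[\eta,+\infty]$ is far from $\{0\}$. Moreover $g^{-1}(D)\cap\operatorname{lev}_af\subset\operatorname{lev}_bf_r$. Hence

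$$\operatorname{lev}_bf_r\in\mathscr M(P)\quad\text{for all }b>m,\ r\ge0. \tag{5.1}$$

These sets are therefore nonempty, so $\inf(P_r)\le m$. Lemmas 5.2 and 2.1 finish the proof. □

*Proof of Theorem 4.2.* By (5.1), $\mathscr L_r\subset\mathscr M(P)$ for every $r$. Conversely, let $S\in\Lambda_b(P)$ with $b>m$, and choose $a$ with $m<a<b$. For large $r$, Lemma 5.2 and $\alpha(r)\to m$ give $S\supset\operatorname{lev}_af_r\supset\operatorname{lev}_{\alpha(r)}f_r$, that is, $S\in\mathscr L_r$. □

By Lemmas 5.2 and 2.1, the last two theorems need only the upper bound (2.2). For it we use the following consequence of (4.4) and (4.5):

(5.2) each nonempty open $U\subset X$ contains a point $x$ lying in $X^k$ for all large $k$, and at this point $f^k(x)\to f(x)$ and $g^k(x)\to g(x)$.

*Proof of Theorem 4.3.* Fix $r>0$. The set $U=\{x;\ f_r(x)<m+1/r\}$ is open because $f_r$ is continuous, and it is nonempty by (5.1). Take $x\in U$ as in (5.2). Since $h$ is continuous, $f^k_r(x)\to f_r(x)$ as $k\to\infty$. So there is $\varkappa(r)$ such that

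$$\inf(P^k_r)\le f^k_r(x)<m+1/r\quad\text{for all }k\ge\varkappa(r).$$

Put $\varkappa(0)=1$. The pairs $(k,r)$ with $k\ge\varkappa(r)$ are cofinal among all pairs. They therefore form a directed set along which (2.1) remains valid, and the last display gives (2.2) along it. □

*Proof of Theorem 4.4.* Let $m<a<b$ and consider the open set $U=g^{-1}(C_0)\cap\{x;\ f(x)<b\}$.

Suppose $U=\emptyset$. Then $f\ge b$ on $g^{-1}(C_0)$, so this set is far from $\operatorname{lev}_af$ by (4.7). Applying (4.8) to $B=X\setminus\operatorname{lev}_af$, we get $D\gg C_0$ with $g^{-1}(D)\cap\operatorname{lev}_af=\emptyset$. By (1.2), $D\gg C$. Thus $\emptyset\in\Lambda_a(P)$, and (1.3) gives $a\le m$, a contradiction.

So we may take $x\in U$ as in (5.2). For large $k$ we have $f^k(x)<b$ and $g^k(x)\in C_0\subset C$. For these $k$ the penalty vanishes at $x$, and

$$\inf(P^k_r)\le f^k(x)<b\quad\text{for every }r\ge0.$$

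As $b>m$ was arbitrary, (2.2) follows. □

## 6. REMARKS AND AN EXAMPLE

**Remark 6.1.** Two statements above have slightly weaker hypotheses than their originals. In Theorem 4.2 the function $\alpha$ need not be monotone. Theorem 4.4 does not require proximal continuity of $g$, $f^k$ or $g^k$, all of which is assumed in [8; (4.15)]. It also does not postulate a point $x_0$ with $g(x_0)\in C_0$, since the proof produces one.

**Remark 6.2.** By Lemmas 5.2 and 2.1, the bound $\inf(P)\le\liminf_{k,r\to\infty}\inf(P^k_r)$ holds under (4.1)–(4.4) alone. The topology on $X$, the function $\varkappa$ and the qualification (4.8) serve only to find test points for the opposite bound.

**Example 6.1.** For the opposite bound, some restriction is needed. Let $X=Y=[0,1]$, $f=0$, $g(x)=x$, $C=\{0\}$ and $h(y)=y$. Let $f^k,g^k$ be the restrictions of $f,g$ to $X^k=[1/k,1]$. Then (4.1)–(4.5) hold and $\inf(P)=0$. However, $\inf(P^k_r)=r/k$ has no limit as $k,r\to\infty$ independently. Any integer-valued $\varkappa$ with $\varkappa(r)>r^2$ is suitable in Theorem 4.3.

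**Remark 6.3.** The description of $\mathscr M(P)$ through the minimizers of a compactified problem [8; Proposition 5.2] remains of independent interest, for instance in relaxed control. It is neither used nor reproved here.
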